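\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Implicitly Normalized Online PCA:\\ A Short Proof of the High-Dimensional Limit\\ by Rotational Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
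\maketitle

\begin{abstract}
Scaling limits of online learning algorithms are often proved by treating the coordinates of the estimate as interacting particles. Demir and Do\u{g}an took this route to show that the joint empirical measure of Implicitly Normalized Online PCA (INO-PCA) converges to the unique solution of a nonlinear PDE. We give a short, self-contained proof based on symmetry. The law of the iterate is invariant under every rotation that fixes the signal and the initial vector. The iterate is therefore described by three scalars and a uniformly distributed direction. The scalars follow an ODE, the direction is close to a normalized Gaussian vector, and Hoeffding's inequality gives convergence of the empirical measure, uniformly on bounded time intervals. The same ODE gives existence, uniqueness and an explicit formula for the solution of the PDE. We need no tightness argument, exchangeability, fourth moments or nonzero initial alignment. We also make explicit a normalization of the initial data that the original statement leaves implicit, and show that it cannot be dropped.
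\end{abstract}

\noindent\textbf{Keywords:} Online PCA, spiked covariance model, rotational invariance, measure-valued process, nonlinear PDE.

\section{Introduction}

In high dimensions, an online learning algorithm can be described at two levels of detail. A few order parameters, such as the norm of the estimate and its alignment with the signal, follow an ODE \citep{saad1995,benarous2022}. The empirical distribution of the coordinates follows a PDE \citep{wang2016,wang2017}. The second description contains the first, and its proofs are usually much longer.

\citet{demir2025} introduced INO-PCA, a variant of Oja's algorithm in which the norm of the estimate is left free, and their main theorem is a limit of the second kind. Their proof, the only one we know, applies a meta-theorem of \citet{wang2017} on exchangeable Markov chains. That theorem has ten hypotheses. It is proved by establishing tightness in a space of measure-valued paths, identifying the limit points, and proving uniqueness for a general nonlinear PDE. For INO-PCA one must also control the norm of the estimate, which appears in a denominator. \citet{demir2025} finish this step with an argument that they describe as informal, and they omit the verification of the uniqueness conditions. This leads to the question studied here:

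\medskip
\textit{Does the PDE limit of INO-PCA already follow from an ODE limit for finitely many scalars?}
\medskip

We show that it does. Besides the norm and the alignment, we track one more scalar, which records what remains of the initial vector. The rest of the iterate is a direction that is \emph{exactly} uniform on a sphere, at every step and in every dimension. Consequently, we never have to follow an individual coordinate through time.

The ingredients have precedents. For offline PCA, \citet{paul2007} observed that the part of a sample eigenvector orthogonal to the signal has a uniform direction. The randomization that turns this direction into a Gaussian vector is described by \citet{johnstone2006}, who credits Paul. \citet{zhong2020} use the same symmetry to study the entries of sample principal components. Our ODE limit is proved by the usual combination of Doob's and Gronwall's inequalities \citep[see][]{darling2008}; for Oja's algorithm, \citet{dey2026} analyzes the scalar alignment recursion over longer times. \citet[Section III-B]{wang2016} noted that the limiting PDE of Oja's algorithm reduces to that of an Ornstein--Uhlenbeck process. Uniqueness for such linear equations by duality is classical \citep[see][]{bogachev2015}. What we add is to apply Paul's observation to the plane spanned by the signal and the initial vector, with one randomization shared by all time steps. This yields the limit of the whole measure-valued process.

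\medskip
\noindent In summary, this paper contributes the following:
\begin{itemize}
\item We prove both assertions of Theorem~1 of \citet{demir2025}, convergence and uniqueness, from three short lemmas. The tools are the inequalities of Doob, Gronwall and Hoeffding, and It\^o's formula.
\item We remove the exchangeability and fourth-moment conditions used in the earlier proof, as well as the hypothesis of nonzero initial alignment.
\item We solve the PDE explicitly in terms of its order parameters.
\end{itemize}

Section~\ref{sec:setting} recalls the model and the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:informal} outlines the argument. The complete proof is in Appendices~\ref{app:ode}--\ref{app:proof}, and Appendix~\ref{app:examples} explains the condition on the initial data.

\paragraph{Notation}
Vectors in $\R^p$ are bold, $x^i$ is the $i$-th entry of $\bx$, and $\norm{\cdot}$ is the Euclidean norm. Scalars computed from step $k$ in dimension $p$ are written like $\lambda_k^p$, and their limits at time $t$ like $\lambda_t$. A dot denotes $d/dt$. The space $\mathcal M(\R^2)$ of probability measures carries the weak topology, and $\ip{f}{\mu}=\int f\,d\mu$. The class $C_b^3$ consists of the $C^3$ functions whose derivatives of order $0$ to $3$ are bounded. Constants $C$ may change from line to line but do not depend on $p$ or $k$.

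\section{Setting and the algorithm}\label{sec:setting}

\subsection{Problem formulation}

Fix a signal-to-noise ratio $\omega>0$ and a learning rate $\tau>0$, and let $p\ge\max(3,2\tau)$. The signal $\bxi\in\R^p$ has norm $\sqrt p$, and the initial estimate is $\bx_0\ne0$. The samples are $\by_k=\sqrt{\omega/p}\,c_k\bxi+\mathbf a_k$, where the $c_k\sim\mathcal N(0,1)$ and $\mathbf a_k\sim\mathcal N(0,I)$ are independent of each other and of $(\bx_0,\bxi)$. Thus, given $(\bx_0,\bxi)$,
\[
\by_0,\by_1,\dots\ \text{are i.i.d. }\mathcal N(0,\Sigma),\qquad \Sigma=I+\tfrac{\omega}{p}\bxi\bxi^\top .
\]

\subsection{The INO-PCA update}

The algorithm of \citet{demir2025} is
\begin{equation}\label{eq:update}
\bx_{k+1}=\bx_k+\frac\tau p\Big(\by_k\by_k^\top\frac{\bx_k}{\lambda_k^p}-\bx_k\Big),\qquad \lambda_k^p=\frac{\norm{\bx_k}}{\sqrt p}.
\end{equation}
With $\zeta_k=\by_k^\top\bx_k/\norm{\bx_k}$, it reads
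\begin{equation}\label{eq:update2}
\bx_{k+1}=\Big(1-\frac\tau p\Big)\bx_k+\frac{\tau}{\sqrt p}\,\zeta_k\by_k .
\end{equation}
Taking the inner product with $\bx_k/\norm{\bx_k}$ gives $\norm{\bx_{k+1}}\ge(1-\tau/p)\norm{\bx_k}$. Hence, for every realization of the samples,
\begin{equation}\label{eq:lower}
\lambda_k^p\ge e^{-2\tau k/p}\,\lambda_0^p .
\end{equation}

\subsection{Three order parameters}

Let $\be_1=\bxi/\sqrt p$. Choose a unit vector $\be_2\perp\be_1$ with $\bx_0\in\operatorname{span}(\be_1,\be_2)$ and $\be_2^\top\bx_0\ge0$. We track
\[
\theta_k^p=(m_k^p,n_k^p,r_k^p)=\Big(\frac{\be_1^\top\bx_k}{\sqrt p},\ \frac{\be_2^\top\bx_k}{\sqrt p},\ \frac{\norm{\bx_k}^2}{p}\Big),
\]
which lies in the convex set $K=\{(m,n,r): r>0,\ m^2+n^2\le r\}$. The cosine similarity is $Q_k^p=m_k^p/\lambda_k^p$.

\section{Main theoretical results: the high-dimensional limit}\label{sec:main}

The object of interest is the joint empirical measure
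\[
\mu_k^p=\frac1p\sum_{i=1}^p\delta_{(x_k^i,\xi^i)} .
\]
Its limit is described by the PDE whose weak form is
\begin{equation}\label{eq:pde}
\ip{f}{\mu_t}-\ip{f}{\mu_0}=\int_0^t\ip{L_sf}{\mu_s}\,ds,\qquad
L_s=G(x,\lambda_s,\xi,Q_s)\,\partial_x+\tfrac12J(Q_s)\,\partial_x^2 .
\end{equation}
Here $G(x,\lambda,\xi,Q)=\tau(\omega Q\xi+x/\lambda-x)$ and $J(Q)=\tau^2(\omega Q^2+1)$, and the coefficients are tied to the solution by
\begin{equation}\label{eq:self}
\lambda_t=\ip{x^2}{\mu_t}^{1/2},\qquad Q_t=\ip{x\xi}{\mu_t}/\lambda_t .
\end{equation}
A \emph{solution} is a path in $\mathcal M(\R^2)$ for which \eqref{eq:self} is well defined, so that $0<\lambda_t<\infty$, and \eqref{eq:pde} holds for all $t\ge0$ and $f\in C_b^3$. We presume no continuity in $t$ and no local bounds on the coefficients. Requiring $f$ to be positive would change nothing, since constants cancel in \eqref{eq:pde}.

\begin{thm}[\citealp{demir2025}, Theorem 1]\label{thm:main}
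Let $\mu_0^p$ converge weakly to a deterministic $\mu_0\in\mathcal M(\R^2)$ that inherits the normalizations of $\bx_0$ and $\bxi$:
\begin{equation}\label{eq:init}
\lambda_0^p\to\lambda_0=\ip{x^2}{\mu_0}^{1/2}\in(0,\infty),\qquad \ip{\xi^2}{\mu_0}=1 .
\end{equation}
For random initial data, both limits are taken in probability. Then:
\begin{enumerate}
\item[(i)] The PDE \eqref{eq:pde}--\eqref{eq:self} has exactly one solution $(\mu_t)_{t\ge0}$ starting from $\mu_0$. It satisfies \eqref{eq:pde} for every bounded $C^3$ function $f$ for which the right-hand side converges absolutely.
\item[(ii)] As $p\to\infty$, $\mu^p_{\floor{pt}}\to\mu_t$ in probability, uniformly for $t$ in bounded intervals. In particular, the process converges weakly in the Skorokhod space $\mathcal D(\R^+,\mathcal M(\R^2))$.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:proof}. We add two remarks on the hypotheses and two corollaries.

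\begin{rem}[The initial data]
\citet{demir2025} state their hypotheses as weak convergence, $\lambda_0=\Theta(1)$ and $Q_0\ne0$. Condition \eqref{eq:init} is implicit there: the symbol $\lambda_0$ denotes both $\norm{\bx_0}/\sqrt p$ and $\ip{x^2}{\mu_0}^{1/2}$, and their Appendix~E uses $\ip{\xi^2}{\mu_t}=1$. Their proof needs the stronger condition $\sup_p\ip{x^4+\xi^4}{\mu_0^p}<\infty$ (their Assumption~A.3), which together with the stated hypotheses implies \eqref{eq:init}. Without either half of \eqref{eq:init} the theorem is false. Appendix~\ref{app:examples} gives counterexamples and describes all possible limits in that case.
\end{rem}

\begin{rem}[Scope]
The case $Q_0=0$ is included, and $(\bx_0,\bxi)$ may be deterministic. We use the Gaussian law of the noise, which is part of the model of \citet{demir2025}. The meta-theorem of \citet{wang2017} also applies to non-Gaussian data and entrywise penalties, and our argument does not replace it there.
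\end{rem}

\begin{cor}\label{cor:explicit}
Let $(X_0,\Xi)\sim\mu_0$ and $Z\sim\mathcal N(0,1)$ be independent. Then
\begin{equation}\label{eq:explicit}
\mu_t=\operatorname{Law}\big(\alpha_tX_0+\beta_t\Xi+\sqrt{v_t}\,Z,\ \Xi\big),
\end{equation}
where, with $\kappa_t=\tau(1/\lambda_t-1)$,
\begin{equation}\label{eq:abv}
\dot\alpha=\kappa\alpha,\qquad \dot\beta=\kappa\beta+\tau\omega Q,\qquad \dot v=2\kappa v+J(Q),\qquad(\alpha_0,\beta_0,v_0)=(1,0,0).
\end{equation}
In particular, $x$ has a smooth conditional density given $\xi$ at every $t>0$.
\end{cor}

\begin{cor}[cf.\ \citealp{demir2025}, Corollaries 1 and 2]\label{cor:ode}
The pair $(Q^p_{\floor{pt}},\lambda^p_{\floor{pt}})$ converges to $(Q_t,\lambda_t)$ in probability, uniformly on bounded intervals, and
\[
\dot Q=\frac{\tau Q}{\lambda}\Big(\omega-\omega Q^2-\frac{\tau(\omega Q^2+1)}{2\lambda}\Big),\qquad
\dot\lambda=\tau\Big(\omega Q^2+1-\lambda+\frac{\tau(\omega Q^2+1)}{2\lambda}\Big).
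\]
\end{cor}

\section{Informal derivation of the main results}\label{sec:informal}

Rotating all samples while keeping $\bx_0$ and $\bxi$ fixed rotates the iterate and preserves the law of the data. Hence
\[
\bx_k/\sqrt p=m_k^p\,\be_1+n_k^p\,\be_2+\sqrt{r_k^p-(m_k^p)^2-(n_k^p)^2}\;\bu_k ,
\]
where $\bu_k$ is a uniform unit vector orthogonal to $\be_1$ and $\be_2$. The three scalars make steps of order $1/p$, so over $pT$ steps they follow their mean drift (Lemma~\ref{lem:ode}). The vector $\sqrt p\,\bu_k$ lies within distance of order one of a standard Gaussian vector $\bg_k$ (Lemma~\ref{lem:rot}). At time $t=k/p$ we therefore have
\[
\bx_k\approx\alpha_t\bx_0+\beta_t\bxi+\sqrt{v_t}\,\bg_k .
\]
The right-hand side has independent entries, so its joint empirical measure with $\bxi$ concentrates near \eqref{eq:explicit}. The failure probability is exponentially small in $p$. A union bound then covers all $pT$ steps, whatever the dependence between them, and takes the place of a tightness argument.

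The PDE has the same structure. Once $Q_t$ and $\lambda_t$ are prescribed it is linear, and its only solution is \eqref{eq:explicit} (Lemma~\ref{lem:linear}). Imposing \eqref{eq:self} on this formula gives back the ODE for the three scalars.

\section{Conclusion}

The PDE limit of INO-PCA follows from a three-dimensional ODE limit and the rotational invariance of Gaussian noise. This route proves the theorem of \citet{demir2025} under second-moment conditions alone and identifies the limit. At each time, a typical coordinate is a linear combination of its initial value, the corresponding entry of the signal, and an independent Gaussian variable.

\appendix

\section{Convergence of the order parameters}\label{app:ode}

Until the last step of the proof of Theorem~\ref{thm:main}, the vectors $\bx_0$ and $\bxi$ are deterministic. Consider the system
\begin{equation}\label{eq:ode}
\dot m=\kappa m+\tau\omega Q,\qquad \dot n=\kappa n,\qquad \dot r=2\kappa r+2\tau\omega Qm+J(Q),
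\end{equation}
where $\kappa=\tau(1/\lambda-1)$. If $Q_t$ and $\lambda_t$ are prescribed, with $Q_t$ and $1/\lambda_t$ measurable and locally bounded, the system is linear, and $v=r-m^2-n^2$ obeys $\dot v=2\kappa v+J(Q)$. When $r_0=m_0^2+n_0^2$, its unique solution is therefore given in terms of \eqref{eq:abv} by
\begin{equation}\label{eq:mnr}
m_t=\alpha_tm_0+\beta_t,\qquad n_t=\alpha_tn_0,\qquad r_t=m_t^2+n_t^2+v_t .
\end{equation}
(Equations with measurable coefficients are understood in integrated form.) If instead we substitute $\lambda=\sqrt r$ and $Q=m/\sqrt r$, then \eqref{eq:ode} becomes an autonomous equation $\dot\theta=F(\theta)$ for $\theta=(m,n,r)$.

\begin{lem}\label{lem:ode}
For $\theta_0\in K$, the equation $\dot\theta=F(\theta)$ has a unique solution on $[0,\infty)$, and it stays in $K$. If $\theta_0^p\to\theta_0$, then for each $T>0$ and all large $p$,
\[
\E\max_{k\le pT}\norm{\theta_k^p-\theta_{k/p}}\le C\big(\norm{\theta_0^p-\theta_0}+p^{-1/2}\big).
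\]
\end{lem}

\begin{proof}
The components of $F$ are linear combinations of $1$, $m$, $n$, $r$, $\sqrt r$, $m/\sqrt r$, $n/\sqrt r$, $m^2/\sqrt r$ and $m^2/r$. These are smooth for $r>0$ and have bounded gradients on the closed convex set $K_\varepsilon=K\cap\{r\ge\varepsilon\}$. So $F$ is Lipschitz on $K_\varepsilon$. Take $\varepsilon=\frac12e^{-4\tau T}r_0$. Along the local solution, $\dot v=2\kappa v+J(Q)$ keeps $v\ge0$, and $\dot r\ge-2\tau r$. The solution thus stays in $K_\varepsilon$ and extends to $[0,T]$. By \eqref{eq:lower}, also $\theta_k^p\in K_\varepsilon$ for $k\le pT$ and large $p$.

Expanding \eqref{eq:update2} gives the exact recursion $\theta_{k+1}^p-\theta_k^p=\frac1p\big(A_k+(0,0,\rho_k)\big)$, where
\begin{align*}
A_k&=\tau\big(\zeta_k\be_1^\top\by_k-m_k^p,\ \ \zeta_k\be_2^\top\by_k-n_k^p,\ \ (2\lambda_k^p+\tau)\zeta_k^2-2r_k^p\big),\\
\rho_k&=\frac{\tau^2}{p}\big(r_k^p-2\lambda_k^p\zeta_k^2\big)+\tau^2\zeta_k^2\Big(\frac{\norm{\by_k}^2}{p}-1\Big).
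\end{align*}
Let $\E_k$ denote expectation given $\by_0,\dots,\by_{k-1}$. Under it, $\zeta_k$, $\be_1^\top\by_k$ and $\be_2^\top\by_k$ are centered Gaussians of variance at most $1+\omega$, with
\[
\E_k[\zeta_k\be_1^\top\by_k]=(1+\omega)Q_k^p,\qquad
\E_k[\zeta_k\be_2^\top\by_k]=n_k^p/\lambda_k^p,\qquad
\E_k\zeta_k^2=1+\omega(Q_k^p)^2 .
\]
Also $\E(\norm{\by_k}^2/p-1)^2=(2\operatorname{tr}\Sigma^2+\omega^2)/p^2\le C/p$. These facts and the Cauchy--Schwarz inequality give
\[
\E_kA_k=F(\theta_k^p),\qquad
\E_k\norm{A_k-F(\theta_k^p)}^2\le C(1+r_k^p),\qquad
\E_k|\rho_k|\le \frac{C(1+r_k^p)}{\sqrt p}.
\]
The third component of $F$ is at most $C(1+r)$ on $K$. Hence $1+\E r_{k+1}^p\le(1+C/p)(1+\E r_k^p)$, and $\E r_k^p\le C$ for $k\le pT$. Doob's $L^2$ inequality for the martingale $\frac1p\sum_{j<k}(A_j-F(\theta_j^p))$, together with the bound on $\rho_j$, now yields
\[
\theta_k^p=\theta_0^p+\frac1p\sum_{j<k}F(\theta_j^p)+\eta_k,\qquad \E\max_{k\le pT}\norm{\eta_k}\le\frac{C}{\sqrt p}.
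\]
The points $\theta_{k/p}$ satisfy the same relation, started at $\theta_0$, with error at most $C/p$, because $t\mapsto F(\theta_t)$ is Lipschitz on $[0,T]$. Subtract the two relations and apply the discrete Gronwall inequality.
\end{proof}

\section{Rotational invariance}\label{app:rot}

The next lemma adapts the construction of Paul described by \citet{johnstone2006}. Put $v_k^p=r_k^p-(m_k^p)^2-(n_k^p)^2$.

\begin{lem}\label{lem:rot}
On an enlarged probability space there are unit vectors $\bu_k$, vectors $\bg_k$ each with law $\mathcal N(0,I)$, and a single random variable $R$ with $\E R^2\le4$, such that for all $k\ge0$,
\[
\bx_k/\sqrt p=m_k^p\,\be_1+n_k^p\,\be_2+\sqrt{v_k^p}\,\bu_k,\qquad \norm{\sqrt p\,\bu_k-\bg_k}=R .
\]
\end{lem}

\begin{proof}
Let $P$ be the orthogonal projection onto $\operatorname{span}(\be_1,\be_2)$, and let $S$ be the unit sphere of its kernel. Let $\bu_k\in S$ be the direction of $(I-P)\bx_k$, or an independent uniform point of $S$ if that vector vanishes. This gives the first identity.

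Let $O$ be an orthogonal matrix fixing $\be_1$ and $\be_2$. The sequence $(O\by_j)_j$ has the same law as $(\by_j)_j$. Since $O\bx_0=\bx_0$, running \eqref{eq:update} on it produces the iterates $O\bx_k$. So the law of $\bu_k$ is invariant under every such $O$, which means that $\bu_k$ is uniform on $S$.

Draw one $\bg\sim\mathcal N(0,I)$ independently of everything else, and set
\[
\chi=\norm{(I-P)\bg},\qquad \bg_k=P\bg+\chi\,\bu_k .
\]
The direction of $(I-P)\bg$ is also uniform on $S$ and independent of $(P\bg,\chi)$, so $\bg_k$ has the law of $\bg$. Finally, $R^2=\norm{P\bg}^2+(\chi-\sqrt p)^2$ does not depend on $k$. As $\chi^2$ is chi-squared with $p-2$ degrees of freedom, $\E R^2\le2+\E(\chi^2-p)^2/p=4$.
\end{proof}

\section{The PDE with prescribed coefficients}\label{app:linear}

Any path satisfying \eqref{eq:pde} for all $f\in C_b^3$ is weakly continuous, since the right-hand side is continuous in $t$.

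\begin{lem}\label{lem:linear}
Let $\mu_0$ have finite second moments. Let $Q_t$ and $\lambda_t>0$ be prescribed, with $Q_t$ and $1/\lambda_t$ measurable and locally bounded. Then \eqref{eq:explicit}--\eqref{eq:abv} defines the only path from $\mu_0$ that satisfies \eqref{eq:pde} for all $f\in C_b^3$. This path satisfies \eqref{eq:pde} for every bounded $C^3$ function $f$ with $\int_0^t\ip{|L_sf|}{\mu_s}\,ds<\infty$.
\end{lem}

\begin{proof}
Note that $G=\kappa x+\tau\omega Q\xi$. For a Brownian motion $B$ independent of $(X_0,\Xi)$, the process
\[
X_t=\alpha_tX_0+\beta_t\Xi+\alpha_t\int_0^t\alpha_s^{-1}\sqrt{J(Q_s)}\,dB_s
\]
solves $dX=G\,dt+\sqrt J\,dB$, and $(X_t,\Xi)$ has law \eqref{eq:explicit}. By It\^o's formula, $f(X_t,\Xi)-\int_0^tL_sf(X_s,\Xi)\,ds$ is a local martingale. For $f$ as in the last sentence of the lemma, which includes every $f\in C_b^3$, it is dominated on $[0,t]$ by an integrable variable. Taking expectations gives \eqref{eq:pde}.

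For uniqueness, let $(\nu_s)$ be any path from $\mu_0$ satisfying \eqref{eq:pde} on $C_b^3$. Fix $t>0$, $w\in\R$ and $\psi\in C_c^\infty(\R)$. With $\varphi_V$ the $\mathcal N(0,V)$ density, define for $s\le t$
\[
f_s(x,\xi)=\psi(\xi)\,\varphi_{V_s}\Big(\frac{x-\beta_s\xi}{\alpha_s}-w\Big),\qquad V_s=1+\int_s^t\frac{J(Q_u)}{\alpha_u^2}\,du .
\]
We have $\partial_s[(x-\beta_s\xi)/\alpha_s]=-G/\alpha_s$ and $\partial_V\varphi_V=\frac12\varphi_V''$. Therefore $f_s=f_t+\int_s^th_u\,du$, where $h_u=L_uf_u$. Gaussian decay in $x$ and compact support in $\xi$ put $f_u$ and $h_u$ in $C_b^3$, and make $L_sf_u$ and $L_sh_u$ bounded uniformly in $s,u\le t$. Apply \eqref{eq:pde} to $f_t$ and to each $h_u$, and use Fubini's theorem:
\begin{align*}
\ip{f_t}{\nu_t-\mu_0}&=\int_0^t\ip{L_sf_t}{\nu_s}\,ds,\\
\int_0^t\ip{h_u}{\nu_u-\mu_0}\,du&=\int_0^t\!\!\int_0^u\ip{L_sh_u}{\nu_s}\,ds\,du=\int_0^t\ip{h_s-L_sf_t}{\nu_s}\,ds .
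\end{align*}
Adding the two lines gives $\ip{f_t}{\nu_t}=\ip{f_0}{\mu_0}$, which does not depend on the path. As a function of $w$, the left-hand side is $\varphi_1$ convolved with the image of $\psi(\xi)\nu_t$ under $(x,\xi)\mapsto(x-\beta_t\xi)/\alpha_t$. Gaussian convolution is injective and $\psi$ is arbitrary, so $\nu_t$ is determined.
\end{proof}

\section{Formal proof of Theorem~\ref{thm:main}}\label{app:proof}

Put $m_0=\ip{x\xi}{\mu_0}$, $r_0=\lambda_0^2$ and $n_0=(r_0-m_0^2)^{1/2}$. Let $\theta_t$ solve $\dot\theta=F(\theta)$ from $\theta_0=(m_0,n_0,r_0)\in K$.

For any prescribed coefficients, the first variable in \eqref{eq:explicit} equals
\[
(\alpha_tm_0+\beta_t)\,\Xi+\alpha_t(X_0-m_0\Xi)+\sqrt{v_t}\,Z .
\]
Since $\E\Xi^2=1$, the three terms are orthogonal in $L^2$, and $\E(X_0-m_0\Xi)^2=n_0^2$. So the measure \eqref{eq:explicit} satisfies
\begin{equation}\label{eq:moments}
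\ip{x\xi}{\mu_t}=m_t,\qquad\ip{x^2}{\mu_t}=r_t,\qquad\text{with $m_t,r_t$ given by \eqref{eq:mnr}.}
\end{equation}

\paragraph{Existence.}
Prescribe $\lambda_t=\sqrt{r_t}$ and $Q_t=m_t/\lambda_t$ from $\theta_t$, and define $\mu_t$ by \eqref{eq:explicit}. Lemma~\ref{lem:linear} gives \eqref{eq:pde} for all the test functions in (i). Since $\theta_t$ solves \eqref{eq:ode} with these coefficients, it equals \eqref{eq:mnr}. Hence \eqref{eq:moments} gives \eqref{eq:self}.

\paragraph{Uniqueness.}
Let $(\nu_t)$ be a solution from $\mu_0$, with coefficients $\tilde Q_t$ and $\tilde\lambda_t$. Test functions of $\xi$ alone show that its $\xi$-marginal is constant, so $|\tilde Q_t|\le1$. By weak continuity, $\tilde Q_t$ is measurable and $\tilde\lambda_t$ is lower semicontinuous. Being positive, $\tilde\lambda_t$ is bounded away from zero on compact intervals. By Lemma~\ref{lem:linear}, $\nu_t$ is given by \eqref{eq:explicit} with these coefficients. By \eqref{eq:self} and \eqref{eq:moments}, the corresponding triple \eqref{eq:mnr} satisfies $\tilde\lambda=\sqrt r$ and $\tilde Q=m/\sqrt r$. It therefore solves $\dot\theta=F(\theta)$ from $\theta_0$ and equals $\theta_t$. Thus $(\tilde Q_t,\tilde\lambda_t)=(Q_t,\lambda_t)$ and $\nu_t=\mu_t$.

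\paragraph{Convergence.}
Weak convergence and \eqref{eq:init} make $x^2+\xi^2$ uniformly integrable under $\mu_0^p$. Hence $m_0^p\to m_0$, and so $\theta_0^p\to\theta_0$. Fix $T$. For $k\le pT$ write $t=k/p$ and set
\[
\bz_k=\alpha_t\bx_0+\beta_t\bxi+\sqrt{v_t}\,\bg_k .
\]
By Lemma~\ref{lem:rot},
\[
\frac{\norm{\bx_k-\bz_k}}{\sqrt p}\le|m_k^p-\alpha_tm_0^p-\beta_t|+|n_k^p-\alpha_tn_0^p|+\Big|\sqrt{v_k^p}-\sqrt{v_t}\Big|+R\sqrt{\frac{v_t}{p}} .
\]
By Lemma~\ref{lem:ode} and \eqref{eq:mnr}, the maximum of the right-hand side over $k\le pT$ tends to zero in probability.

Let $f:\R^2\to[-1,1]$ be $1$-Lipschitz, and put $\Phi_t(x,\xi)=\E f(\alpha_tx+\beta_t\xi+\sqrt{v_t}Z,\xi)$. Then $\ip{f}{\mu_t}=\ip{\Phi_t}{\mu_0}$, so
\[
|\ip{f}{\mu_k^p-\mu_t}|\le\frac{\norm{\bx_k-\bz_k}}{\sqrt p}
+\Big|\frac1p\sum_{i=1}^pf(z_k^i,\xi^i)-\ip{\Phi_t}{\mu_0^p}\Big|
+|\ip{\Phi_t}{\mu_0^p-\mu_0}| .
\]
The first term has just been treated. The second is the deviation from its mean of an average of $p$ independent variables in $[-1,1]$. By Hoeffding's inequality, the probability that it exceeds $\delta$ for some $k\le pT$ is at most $2(pT+1)e^{-p\delta^2/2}$. The third tends to zero uniformly in $t\le T$, because weak convergence is uniform over any uniformly bounded family of functions with a common Lipschitz constant \citep[Theorem 11.3.3]{dudley2002}.

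The weak topology is metrized by $d(\mu,\nu)=\sum_j2^{-j}|\ip{f_j}{\mu-\nu}|$ for a suitable sequence of such functions $f_j$. Since $t\mapsto\mu_t$ is continuous, we obtain, for every $\delta>0$,
\begin{equation}\label{eq:final}
\mathbb P\Big(\sup_{t\le T}d\big(\mu^p_{\floor{pt}},\mu_t\big)>\delta\Big)\to0 .
\end{equation}

\paragraph{Random initial data.}
Every subsequence of dimensions has a further subsequence along which the hypotheses hold almost surely. Along it, \eqref{eq:final} holds conditionally on $(\bx_0,\bxi)$, and then unconditionally by bounded convergence. So \eqref{eq:final} holds along the full sequence. Locally uniform convergence implies convergence in the Skorokhod topology, which completes the proof. \qed

\begin{proof}[Proof of Corollaries~\ref{cor:explicit} and \ref{cor:ode}]
Formula \eqref{eq:explicit} is how $\mu_t$ was constructed, and $v_t>0$ for $t>0$ because $J\ge\tau^2$. The convergence in Corollary~\ref{cor:ode} follows from Lemma~\ref{lem:ode}, with random data handled as above. Its two equations follow by inserting \eqref{eq:ode} into $\dot\lambda=\dot r/(2\lambda)$ and $\dot Q=(\dot m-Q\dot\lambda)/\lambda$.
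\end{proof}

\section{The role of the initial normalization}\label{app:examples}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Assume only that the initial data are deterministic, $\mu_0^p\to\mu_0$ weakly, and $\lambda_0^p=\Theta(1)$. Every subsequence then has a further subsequence along which $\theta_0^p$ tends to some $\theta_0\in K$. The convergence step above used \eqref{eq:init} only to identify $\theta_0$. So along this subsequence the process still converges to \eqref{eq:explicit}, with coefficients taken from the solution of $\dot\theta=F(\theta)$ started at $\theta_0$. However, $\theta_0$ may depend on the subsequence, and \eqref{eq:self} may fail.

Let $\mathbf 1=(1,\dots,1)$ and $\mathbf b=(\sqrt{3p+1},1,\dots,1)$, so that $\norm{\mathbf b}=2\sqrt p$. In both examples below, the initial cosine similarity stays bounded away from zero.

\paragraph{Example 1 (without the first half of \eqref{eq:init}).}
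Take $\bxi=\mathbf 1$, with $\bx_0=\mathbf 1$ for even $p$ and $\bx_0=\mathbf b$ for odd $p$. Then $\mu_0=\delta_{(1,1)}$ and $m_0^p\to1$, while $\lambda_0^p$ alternates between $1$ and $2$. Along either parity, the limiting $x$-marginal has mean $\alpha_t+\beta_t=m_t$. By \eqref{eq:ode}, $\dot m_0=\tau\omega$ for even $p$ and $\dot m_0=\tau(\omega-1)/2$ for odd $p$. The two limits differ, so the process does not converge.

\paragraph{Example 2 (without the second half of \eqref{eq:init}).}
Take $\bx_0=\mathbf 1$ and $\bxi=\mathbf b/2$. Then $\mu_0=\delta_{(1,1/2)}$, $\lambda_0^p=1$ and $m_0^p\to1/2$. The limit is $\mu_t=\mathcal N(a_t,v_t)\otimes\delta_{1/2}$ with $a_t=\alpha_t+\beta_t/2$, so $\dot a=\kappa a+\tau\omega Q/2$. Its moments are
\[
\ip{x\xi}{\mu_t}=m_t-\tfrac34\beta_t,\qquad\ip{x^2}{\mu_t}=r_t-\tfrac34\beta_t^2,\qquad\text{where }\beta_t=\tfrac12\tau\omega t+\mathcal O(t^2).
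\]
The coefficients computed from $\mu_t$ through \eqref{eq:self} are therefore $\tilde\kappa_t=\kappa_t+\mathcal O(t^2)$ and $\tilde Q_t=Q_t-\frac38\tau\omega t+\mathcal O(t^2)$. If $\mu_t$ solved \eqref{eq:pde}--\eqref{eq:self}, Lemma~\ref{lem:linear} would also give $\dot a=\tilde\kappa a+\tau\omega\tilde Q/2$, which is impossible for small $t>0$. Here the process converges, but its limit does not solve the PDE.

\end{document}
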